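# Pre-training Hierarchical Gaussian Processes from One Function per Search Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) can transfer knowledge between different search spaces by learning a prior over the parameters of a Gaussian process (GP). Fan, Han & Wang (2023) showed that their method, MPHD, consistently learns one shared length-scale prior when the number of domains and the number of functions in every domain both diverge. In this paper, we prove that one function per domain suffices if the marginal likelihood is maximized exactly. In bounded dimension, two evaluations of that function give the minimax rate for a shared prior, and three give the minimax rate for priors that depend arbitrarily on context. This holds even when the length-scales themselves are not identifiable. Our bounds are non-asymptotic, and they cover neural net context maps and the priors of all GP parameters. We also show that the two-step estimator of MPHD can be inconsistent when both counts diverge together.

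## 1 Introduction

BO chooses where to evaluate an expensive function by consulting a probabilistic model, usually a GP. Past tuning problems are a natural source of information about this model, but their search spaces seldom agree. Fan et al. (2023) address the mismatch with a hierarchy. Each domain has its own GP parameters, and a shared function $\phi$ maps a description of each parameter, called its context, to a prior for that parameter. Their method, MPHD, first fits the GP parameters in each domain and then fits $\phi$ to the resulting estimates.

Their main guarantee (Fan et al., 2023, Theorem 3) is consistency of the learned prior as the number of domains $N$ and every number of functions $M_i$ tend to infinity. It gives no rate, and it treats only length-scales with one common context. It also assumes a minimum spacing between inputs, and that each domain eventually identifies all of its own length-scales.

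In this paper, we show that the prior can be learned at the optimal rate without learning the GP parameters of any domain. We analyze the maximizer of the marginal likelihood, the objective that MPHD approximates. The main difficulty is that a domain may supply a single draw from a continuous mixture of Gaussians, with fewer observations than length-scales.

We make three **contributions**: (1) We give an explicit condition on the inputs under which the prior is identifiable. It is also necessary when the contexts are all equal or all distinct (Lemma 2, Proposition 5). (2) We prove a finite-sample error bound for general classes of context maps, valid for all $M_i\ge1$ (Theorem 3). With $K$ contexts the minimax squared error is of order $K/N$, as it would be if the true GP parameters were revealed. In the setting of Fan et al., with bounded dimension and hyperparameters, we determine its order for every design (Theorem 4). (3) We show that the change of estimator matters, since the two-step estimator can fail even as $N,M_i\to\infty$ (Theorem 6).

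**Related work.** The closest results are those of Fan et al. (2023) and its precursor, Fan et al. (2022). Both rely on increasing-domain theory for a single GP (Bachoc, 2014). Recent sharp results, such as Qaqish et al. (2026) for the RBF kernel, also concern the parameters of one GP as the number of observations grows.

Integrating out group-level parameters is the classical remedy for the incidental parameter problem (Neyman & Scott, 1948; Kiefer & Wolfowitz, 1956). For nonlinear mixed models, Vonesh (1996) studied how the Laplace approximation depends on group size, and Nie (2007) studied the exact estimator under general regularity conditions. That theory takes identifiability and nondegenerate information as hypotheses. Establishing them for the present model is the main work here. Tian et al. (2017), Vinayak et al. (2019) and Lee & Kennedy (2026) learn populations of binomial parameters, and Nguyen & Nguyen (2026) study identifiability of infinite Gaussian mixtures. We know of no earlier rate or design criterion for the MPHD model.

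Several of our tools are borrowed. Separating independent variables through non-proportional linear forms is due to Rao (1971) and Khatri & Rao (1972). Transform methods for dilation equations go back to Linnik (see Kagan et al., 1973; Belomestny, 2003). Controlling a full likelihood through a subset of the data is in the spirit of Jiang (2013) and Ekvall & Jones (2020). Our final estimation step follows the offset complexity method of Liang et al. (2015).

## 2 Pre-training with the exact marginal likelihood

### 2.1 Problem formulation

There are $N$ independent datasets $D_1,\dots,D_N$. Dataset $D_i$ contains evaluations of $M_i\ge1$ functions on a domain in $[0,1]^{d_i}$, where $d_i\le\bar d$. We drop the index $i$ when discussing one domain.

The GP parameters are $\theta=(\mu,\tau,\sigma^2,\ell_1,\dots,\ell_d)$. Given $\theta$, the functions are independent GPs with constant mean $\mu$ and kernel

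$$\tau\,\kappa(r),\qquad r^2=\sum_{h=1}^d (x_h-x'_h)^2/\ell_h^2 .$$

Evaluations carry independent $\mathcal N(0,\sigma^2)$ noise. Here $\kappa$ is the Matérn correlation with any known smoothness $\nu>0$. It is continuous, decreases strictly from 1 to 0, and decays exponentially.

The length-scale priors are Gamma or normal. For normal priors we take the mean to be positive, since the kernel depends only on $\ell_h^2$. We treat two settings.

- **Setting L.** Only length-scales are random, as in the theory of Fan et al. The values $(\mu,\tau,\sigma^2)$ are known and lie in a fixed compact subset of $\mathbb R\times(0,\infty)^2$.
- **Setting A.** All GP parameters are random. The prior of $\mu$ is normal, and those of $\tau$ and $\sigma^2$ are Gamma.

The random parameters $\theta_{ih}$ are independent. Each has a known context $s_{ih}$, which includes its type (mean, signal variance, noise variance or length-scale). Its prior has hyperparameter $\phi^*(s_{ih})\in\mathbb R^2$. We use natural hyperparameters: (shape, rate) for a Gamma law, and $(m/v,1/v)$ for $\mathcal N(m,v)$.

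For each type, fix a compact rectangle of valid hyperparameters with nonempty interior. In Setting A, the rate intervals for $\tau$ and $\sigma^2$ must be disjoint. (These rates differ by a factor of at least 100 in the synthetic data of Fan et al.) A map $\phi$ is *admissible* if its values lie in these rectangles. We then also call the vector $\alpha_i(\phi)=(\phi(s_{ih}))_h$ admissible.

Each dataset has a fixed finite number of evaluations. It starts with an *initial design* of fixed size, which may be random but is independent of the parameters, functions and noise. Later evaluations may be chosen by any randomized rule based on earlier observations in that dataset, such as a BO algorithm.

**Separating designs.** A design is a finite list of inputs $x_p$, each assigned to a function. Let $\mathcal E$ be the set of pairs $e=\{p,q\}$ of evaluations of the same function. For each coordinate $h$, define $w_h\in\mathbb R^{\mathcal E}$ by

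$$w_{eh}=(x_{ph}-x_{qh})^2 .$$

The design is *$\delta$-separating* if

- (i) $w_{eh}\ge\delta$ for some $e$ and $h$, and
- (ii) whenever $\ell_h$ and $\ell_k$ have different contexts, there are $e,e'$ with $|w_{eh}w_{e'k}-w_{ek}w_{e'h}|\ge\delta$.

It is *separating* if this holds for some $\delta>0$. Adding evaluations preserves the property, however close together they are.

**Examples.** With one common length-scale context, two distinct inputs on one function are separating. For arbitrary contexts, the three inputs $0$, $(1,\dots,1)$ and $(\sqrt{h/d})_{h\le d}$ on one function are $1/d$-separating. Three independent uniform inputs in $[0,1]^d$ are separating almost surely, because the determinants in (ii) with $e\ne e'$ are nonzero polynomials in the inputs.

### 2.2 Our method

Let $\pi_\alpha$ be the prior on $\theta$ with hyperparameters $\alpha$. For a class $\Phi$ of context maps, we take a measurable maximizer

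$$\hat\phi\in\arg\max_{\phi\in\Phi}\sum_{i=1}^N\log p(D_i\mid\alpha_i(\phi)),\qquad p(D\mid\alpha)=\int p(D\mid\theta)\,\pi_\alpha(\mathrm d\theta).\tag{1}$$

Here $p(D\mid\theta)$ is the Gaussian likelihood at the realized inputs. The sampling rules contribute only factors free of $\theta$ and $\alpha$, so (1) is the likelihood under adaptive sampling too. It is the objective of Fan et al. before their Laplace approximation. We measure error by

$$\|\phi-\phi'\|_N^2=\frac1N\sum_{i=1}^N|\alpha_i(\phi)-\alpha_i(\phi')|^2 .$$

## 3 Case studies for validating the estimator

§3.1 gives guarantees for (1) and matching lower bounds. §3.2 examines the two-step estimator.

### 3.1 Theoretical analyses

**Background.** The data depend on the length-scales only through $\sum_hw_h/\ell_h^2$. Identifying the length-scales over an open set therefore requires $w_1,\dots,w_d$ to be linearly independent. For three fixed inputs and $d\ge4$, this fails however many functions are observed there. Identifying the *prior* turns out to require at most *pairwise* independence.

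**Our results.** We treat global and first-order identifiability together. For a smooth function $F$ of the hyperparameters of one domain, let $\mathsf DF$ denote either

$$F(\alpha')-F(\alpha)\qquad\text{or}\qquad u\cdot\nabla F(\alpha).$$

Here $\alpha,\alpha'$ are fixed admissible vectors, and the fixed direction $u$ agrees on parameters that share a context. Call $F$ *flat* if $\mathsf DF=0$. In both cases, a smooth function of finitely many flat quantities is flat. Also, $\mathsf D\,\mathbb E_\alpha f(\theta)$ is the integral of $f$ against a fixed finite signed measure with moments of all orders.

A *dilation operator* is a finite real combination of the maps $(\mathsf S_\lambda g)(t)=g(\lambda t)$, $\lambda>0$. These operators form a commutative ring. It has no zero divisors, as one sees by multiplying the terms with the largest $\lambda$.

**Lemma 1.** *For one length-scale $\ell$, let $g(t)=\mathsf D\log\mathbb E_\alpha e^{-t/\ell^2}$. Then $g(0+)=0$, and $g(t)=o(t)$ as $t\to\infty$. If a nonzero dilation operator annihilates $g$, then both hyperparameters of $\ell$ are flat.*

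We prove Lemma 1 in §B. The next lemma is the core of the analysis.

**Lemma 2.** *Fix a separating design, and let $\chi_\alpha$ be the characteristic function of its responses. If $\chi_\alpha(\xi)$ is flat for every $\xi$, then $\mathsf D\alpha=0$.*

*Proof.* **Step 1: the mean and the variances.** This step is needed only in Setting A. If $\mu\sim\mathcal N(m,v)$, a single response has characteristic function

$$e^{\mathrm im\xi}\,e^{-vs}(1+s/b_\tau)^{-a_\tau}(1+s/b_\sigma)^{-a_\sigma},\qquad s=\xi^2/2 .$$

Its modulus and the factor $e^{\mathrm im\xi}$ are flat for all $\xi$, so $m$ is flat. Differentiating the log modulus in $s$ shows that

$$v+\frac{a_\tau}{b_\tau+s}+\frac{a_\sigma}{b_\sigma+s}$$

is flat for every $s>0$. The rates lie in disjoint intervals. By uniqueness of partial fractions, $v,a_\tau,b_\tau,a_\sigma,b_\sigma$ are flat.

**Step 2: correlations along stars.** Let $R$ be the block diagonal correlation matrix of the noiseless values. Its off-diagonal entries are $\rho_e=\kappa(r_e)$ for $e\in\mathcal E$, where $r_e^2=\sum_hw_{eh}/\ell_h^2$. We have

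$$\chi_\alpha(\xi)=\mathbb E e^{\mathrm i\mu\mathbf 1^\top\xi}\cdot\mathbb Ee^{-\sigma^2|\xi|^2/2}\cdot\mathbb Ee^{-\tau\xi^\top R\xi/2}.$$

The first two factors are flat and nonzero, so the third is flat. Replace $\xi$ by $\sqrt s\,\xi$ and differentiate $n$ times at $s=0+$. Since $\mathbb E\tau^n$ is flat and positive, $\mathbb E(\xi^\top R\xi)^n$ is flat for all $n$ and $\xi$. By the binomial theorem, so is

$$\mathbb E\Big(\sum_{\{p,q\}\in\mathcal E}\xi_p\xi_q\,\rho_{\{p,q\}}\Big)^n .\tag{2}$$

Hence every coefficient of this polynomial in $\xi$ is flat.

Choose one evaluation of each function as its *center*, and let $\mathcal E_0$ be the set of pairs containing a center. Take integers $n_e\ge0$, $e\in\mathcal E_0$, with sum $n$. The monomial $\prod_{e=\{p,q\}\in\mathcal E_0}(\xi_p\xi_q)^{n_e}$ has total degree $n$ in the center variables. A pair contains at most one center, so only pairs in $\mathcal E_0$ contribute to its coefficient in (2). The exponents of the other variables force the multiplicities $n_e$. Thus $\mathbb E\prod_{e\in\mathcal E_0}\rho_e^{n_e}$ is flat.

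By polynomial approximation, the expectation of every continuous function of $(\rho_e)_{e\in\mathcal E_0}\in[0,1]^{\mathcal E_0}$ is flat. For $t\in(0,\infty)^{\mathcal E_0}$, the quantity $\exp(-\sum_et_er_e^2)$ is such a function, with value 0 where some $\rho_e=0$. Its expectation factors over the independent length-scales. Taking logarithms gives

$$\sum_{k=1}^d g_k(\langle t,w_k^0\rangle)=0\qquad\text{for all }t\in(0,\infty)^{\mathcal E_0}.\tag{3}$$

Here $w_k^0$ is $w_k$ restricted to $\mathcal E_0$, and $g_k$ is the function of Lemma 1 for $\ell_k$. It is smooth on $(0,\infty)$, and $g_k(0)=0$.

**Step 3: isolating one direction.** This step is Rao's argument. Suppose $w_h^0\ne0$, and put

$$\mathcal K=\{k:\ w_k^0=\lambda_kw_h^0\text{ for some }\lambda_k>0\},\qquad J(s)=\sum_{k\in\mathcal K}g_k(\lambda_ks).$$

For each $k\notin\mathcal K$, differentiate (3) along a direction orthogonal to $w_k^0$ but not to $w_h^0$. This removes all terms outside $\mathcal K$ and shows that $J$ is a polynomial. By Lemma 1, $J(0+)=0$ and $J(s)=o(s)$. Therefore $J\equiv0$.

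**Step 4: choosing the centers.** Vectors that are not proportional may become proportional on $\mathcal E_0$, so we combine several choices of centers. Partition $\{h:w_h\ne0\}$ into classes $B$ by proportionality of the full vectors $w_h$, and set

$$G_B(t)=\sum_{k\in B}g_k(|w_k|\,t).$$

Fix $B$ and $h\in B$. For each function, choose a center with the smallest $h$-th coordinate. Then $w_h^0\ne0$. For $k\in\mathcal K$ and a pair $\{p,q\}$ whose function has center $o$,

$$|x_{pk}-x_{qk}|\ \ge\ \big||x_{pk}-x_{ok}|-|x_{qk}-x_{ok}|\big|\ =\ \sqrt{\lambda_k}\,|x_{ph}-x_{qh}| .$$

So $w_k\ge\lambda_kw_h$ entrywise. The set $\mathcal K$ is a union of classes, and $\lambda_k|w_h|/|w_k|$ takes a constant value $\lambda_{BB'}$ on each class $B'\subseteq\mathcal K$. This value is 1 for $B'=B$. By the entrywise inequality it is strictly below 1 for $B'\ne B$. The identity $J(|w_h|t)=0$ now reads

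$$G_B(t)+\sum_{B'\subseteq\mathcal K,\ B'\ne B}G_{B'}(\lambda_{BB'}t)=0,\qquad 0<\lambda_{BB'}<1 .\tag{4}$$

**Step 5: elimination.** There is one equation (4) for each class. They form a square system $(I+\mathsf A)G=0$ in which every nonzero entry of $\mathsf A$ is some $\mathsf S_\lambda$ with $\lambda<1$. The determinant $\mathsf P=\det(I+\mathsf A)$ equals $\mathsf S_1$ plus a combination of such operators, so $\mathsf P\ne0$. Multiplying by the adjugate gives $\mathsf PG_B=0$ for every $B$.

By (ii), all coordinates in a class $B$ share a context, and hence share one function $g$. The nonzero operator $\mathsf P\sum_{k\in B}\mathsf S_{|w_k|}$ annihilates $g$. By Lemma 1, the hyperparameters of that context are flat. Every length-scale context occurs in some class: this follows from (i) if there is one context, and from (ii) otherwise. □

To state the error bounds, we make the following **assumptions**:

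(1) The map $\phi^*$ and all members of $\Phi$ are admissible, and the set $V=\{(\alpha_i(\phi))_{i\le N}:\phi\in\Phi\}$ is closed and nonempty.

(2) For some $\delta>0$, the initial design of each domain is $\delta$-separating with probability at least $\delta$.

Constants $C,c,c_0>0$ depend only on $\bar d$, $\delta$, $\nu$, the prior families and the compact sets of §2.1. They do not depend on $N$, $M_i$, $\Phi$, the number of evaluations or the sampling rules.

Let $\dim\Phi$ be the dimension of the affine hull of $V$, and let $\mathfrak N(\epsilon)$ be the size of a smallest $\epsilon$-net of $\Phi$ in $\|\cdot\|_N$. Define

$$\operatorname{comp}(\Phi)=\min\Big\{1+\dim\Phi,\ \inf_{\epsilon>0}\big(N\epsilon+\log\mathfrak N(\epsilon)\big)\Big\}.$$

**Theorem 3.** *Under assumptions (1) and (2), in either setting, for all $N\ge1$ and all $M_i\ge1$,*

$$\mathbb E\|\hat\phi-\phi^*\|_N^2\le C\Big(\inf_{\phi\in\Phi}\|\phi-\phi^*\|_N^2+\frac{\operatorname{comp}(\Phi)}N\Big).$$

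**Theorem 4.** *Let $\Phi$ be the class of all admissible maps. Infima below are over all estimators.*

*(a) Suppose assumption (2) holds and the data involve $K$ distinct contexts. Then, in either setting,*

$$\frac{cK}N\le\inf_{\tilde\phi}\sup_{\phi^*\in\Phi}\mathbb E\|\tilde\phi-\phi^*\|_N^2\le\sup_{\phi^*\in\Phi}\mathbb E\|\hat\phi-\phi^*\|_N^2\le\frac{CK}N .$$

*The lower bound also holds for estimators that observe $\theta_1,\dots,\theta_N$.*

*(b) Consider Setting L with one context, whose hyperparameter is $\alpha^*$. Take any deterministic designs in which inputs of the same function are at least $\delta$ apart. Let $N_+$ be the number of domains in which some function has two or more evaluations. Then*

$$\frac c{1+N_+}\le\inf_{\tilde\alpha}\sup_{\alpha^*}\mathbb E|\tilde\alpha-\alpha^*|^2\le\sup_{\alpha^*}\mathbb E|\hat\alpha-\alpha^*|^2\le\frac C{1+N_+}.$$

**Proposition 5.** *Consider Setting L with Gamma hyperparameters ranging over $(0,\infty)^2$. Suppose the contexts in a domain are all equal or all distinct. The response law of a fixed design determines the hyperparameters if and only if the design is separating.*

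We prove these results in §C. Theorem 4(b) is the direct counterpart of Fan et al. (2023, Theorem 3). Their conditions $M_i\to\infty$ and asymptotic identifiability are replaced by $N_+\to\infty$, which is necessary and sufficient. By Proposition 5, the counts of two and three evaluations cannot be lowered for a fixed design.

**Remark.** Suppose $\Phi$ is an admissible neural net class with weights in $[0,1]^P$, and the map from weights to $\phi$ is $B$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_N$. A grid gives $\mathfrak N(1/N)\le(1+BN)^P$. If $\phi^*\in\Phi$, Theorem 3 bounds the mean squared error by $CP\log(2+BN)/N$.

### 3.2 Analysis of two-step pre-training

Take Setting L with $d=1$, $\mu=0$ and fixed $\tau,\sigma^2$. Let $\ell_i\sim\mathrm{Gamma}(a,b)$, and let each domain have $M$ functions observed at the inputs 0 and 1. The two-step estimator first computes the maximum likelihood estimate $\hat\ell_i$ over a deterministic interval $[\ell_-,\ell_+]\subset(0,\infty)$, which may depend on $N$ and $M$. It then fits $(\hat a,\hat b)$ to the $\hat\ell_i$ by maximum likelihood.

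This design meets the spacing and asymptotic identifiability assumptions of Fan et al. Their remaining assumption is that the search set contains the true length-scales.

**Theorem 6.** *Suppose $[\ell_-,\ell_+]$ contains all of $\ell_1,\dots,\ell_N$ with probability at least $1/2$. If $N,M\to\infty$ and $(\log M)^a/\log N\to0$, then $\hat a\to0$ in probability.*

The proof is in §C. When $a<1$, the two-step estimator is thus inconsistent along $M=N^k$ for every fixed $k\ge1$. The proof of Fan et al. sends $M_i\to\infty$ first and $N\to\infty$ afterwards. Theorem 6 does not contradict that iterated limit, but it rules out an unrestricted joint limit.

## 4 The learned prior for Bayesian optimization

Consider a test domain of dimension at most $\bar d$, each of whose contexts occurs at least $\beta N$ times in training. Fix any evaluation budget and any loss with values in $[0,1]$, such as normalized simple regret.

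**Corollary 7.** *A BO policy whose Bayes risk is within $\varepsilon$ of optimal under $\hat\phi$ is within $\varepsilon+C\beta^{-1/2}\|\hat\phi-\phi^*\|_N$ of optimal under $\phi^*$.*

*Proof.* The test hyperparameters satisfy $|\hat\alpha-\alpha^*|^2\le(\bar d+3)\beta^{-1}\|\hat\phi-\phi^*\|_N^2$. By (7) below and Pinsker's inequality, $\mathrm{TV}(\pi_{\hat\alpha},\pi_{\alpha^*})\le C|\hat\alpha-\alpha^*|$. The Bayes risk of a fixed policy is the prior mean of a $[0,1]$-valued function of $\theta$, so it changes by at most this distance. Apply this to the chosen policy and to each competitor. □

## 5 Discussions and conclusions

For learning the prior in MPHD, the number of informative domains determines the rate. Once every domain has a $\delta$-separating design, further functions and evaluations improve the minimax error by at most a constant factor. The guarantee comes from integrating over the GP parameters, and it can fail when they are replaced by point estimates.

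### Limitations and future work

We assume a uniform bound on the dimension and compact hyperparameter ranges, which Fan et al. (2023) do not state. Our constants come from compactness and are not explicit, so they may be large. The estimator (1) involves integrals of dimension up to $\bar d+3$, and we do not analyze its computation. When some but not all length-scale contexts coincide, we prove only that separation is sufficient. Explicit dependence on $\bar d$, and an exact criterion for these mixed patterns, remain open.

## A Table of notations

| Notation | Description |
|---|---|
| $\theta=(\mu,\tau,\sigma^2,\ell)$ | GP parameters of one domain. |
| $\alpha_i(\phi)$, $\pi_\alpha$ | hyperparameters of domain $i$, and the prior on $\theta$. |
| $\mathcal E$, $w_h$ | pairs of evaluations of one function, and their squared differences in coordinate $h$. |
| $\mathsf D$ | difference or directional derivative in $\alpha$. |
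| $\mathsf S_\lambda$ | dilation by $\lambda$. |
| $P_\alpha^X$ | law of the responses at a fixed design $X$. |

## B Laplace transforms and the proof of Lemma 1

Write $\Lambda(t)=\mathbb Ee^{-t/\ell^2}$. For a Gamma prior, let $(a,b)$ be the shape and rate. For $\mathcal N(m,v)$, let $a=m/\sqrt v>0$ and $b=1/\sqrt v$. In both cases $(a,b)$ are smooth coordinates for the hyperparameters, and the law of $b\ell$ depends only on $a$. We split $\log\Lambda$ into powers of $t$ and a remainder $F(a,z)$.

**Gamma priors.** Let $z=(b^2t)^{1/3}$ and $\gamma=\min_{y>0}(y+y^{-2})$. Substituting $b\ell=zy$ gives $\log\Lambda=-\gamma z+F(a,z)$, where

$$F(a,z)=a\log z-\log\Gamma(a)+\log\int_0^\infty y^{a-1}e^{-z(y+y^{-2}-\gamma)}\,\mathrm dy .$$

The minimum is unique and nondegenerate. By Laplace's method, the integral is of exact order $z^{-1/2}$. With an extra factor $|\log y|$ it is $O(z^{-1/2})$, and with an extra factor $y+y^{-2}-\gamma$ it is $O(z^{-3/2})$. Hence, as $z\to\infty$,

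$$F=(a-\tfrac12)\log z+O(1),\qquad\partial_aF=\log z+O(1),\qquad z\,\partial_zF=O(1).$$

For either meaning of $\mathsf D$, it follows that

$$\mathsf DF=\tfrac13(\mathsf Da)\log t+O(1),\qquad t\to\infty.\tag{5}$$

We also need $F(a,\cdot)\not\equiv0$. For $a\ne1/2$ this follows from the expansion. For $a=1/2$, $F\equiv0$ would give $1-\Lambda(t)=O(t^{1/3})$ as $t\to0$. But $1-\Lambda(t)\ge(1-e^{-1})\Pr(\ell\le\sqrt t)$, and this probability is of order $t^{1/4}$.

**Normal priors.** Let $z=(2b^2t)^{1/4}$. Completing the square gives

$$\Lambda=e^{-z^2-a^2/2}\int_0^\infty\frac{2\cosh(ax)}{\sqrt{2\pi}}\,e^{-(x-z^2/x)^2/2}\,\mathrm dx .$$

Substitute $U=x-z^2/x$. Then $x=U/2+\omega$ with $\omega=\sqrt{z^2+U^2/4}$, and $\mathrm dx=x\,\mathrm dU/(2\omega)$. We obtain $\log\Lambda=-z^2+az+F(a,z)$, where, with $U$ standard normal,

$$F(a,z)=-\frac{a^2}2+\log\mathbb E\Big[\frac{e^{a(x-z)}+e^{-a(x+z)}}2\cdot\frac x\omega\Big].$$

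We have the bounds

$$|x-z|\le|U|,\qquad 0<x/\omega\le2,\qquad|z\,\partial_z(x-z)|\le|U|/2,\qquad|z\,\partial_z(x/\omega)|\le1 .$$

As $z\to\infty$, we have $x-z\to U/2$ and $x/\omega\to1$, and the last two quantities tend to 0. The term $e^{-a(x+z)}$ and its images under $\partial_a$ and $z\partial_z$ are bounded and tend to 0. Dominated convergence gives

$$F\to-\tfrac38a^2-\log2,\qquad\partial_aF\to-\tfrac34a,\qquad z\,\partial_zF\to0 .$$

Thus $F(a,\cdot)\not\equiv0$ here too, and

$$\mathsf DF\to-\tfrac38\,\mathsf D(a^2),\qquad t\to\infty.\tag{6}$$

**Proof of Lemma 1.** In both families, $g-\mathsf DF$ is a combination of $t^{1/4}$, $t^{1/3}$ and $t^{1/2}$. With (5) and (6), this gives $g(t)=o(t)$.

For small $\epsilon\in(0,1/4)$ we have $\mathbb E|\ell|^{-4\epsilon}<\infty$, so $1-\Lambda(t)=O(t^{2\epsilon})$ as $t\to0$. A directional derivative of $\Lambda(t)$ equals $\mathbb E[S\,(e^{-t/\ell^2}-1)]$, where $S$ is the score of the prior. By Cauchy–Schwarz it is $O(t^\epsilon)$. So $g$ and $\mathsf DF$ are $O(t^\epsilon)$ at zero. In particular, $g(0+)=0$.

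Now suppose $\mathsf Pg=0$, where $\mathsf P=\sum_jc_j\mathsf S_{\lambda_j}\ne0$. Then $\mathsf P(g-\mathsf DF)$ is a combination of the same three powers, and it equals $-\mathsf P\mathsf DF=O(\log t)$ at infinity. It must vanish, so $\mathsf P\mathsf DF=0$.

The function $f(x)=e^{-\epsilon x/2}(\mathsf DF)(e^x)$ is continuous and integrable on $\mathbb R$. Its Fourier transform satisfies

$$\hat f(y)\sum_jc_j\lambda_j^{\epsilon/2+\mathrm iy}=0 .$$

The sum is a nonzero entire function of $y$, so its zeros are isolated. Hence $\hat f=0$ and $\mathsf DF\equiv0$. By (5), or by (6) and $a>0$, we get $\mathsf Da=0$.

Suppose $\mathsf Db\ne0$. If $\mathsf D$ is a derivative, then $\partial_zF(a,z)\equiv0$. If $\mathsf D$ is a difference, then $F(a,\lambda z)=F(a,z)$ for some $\lambda\ne1$ and all $z$. Since $F(a,0+)=0$, either case forces $F(a,\cdot)\equiv0$, which we have excluded. □

## C More details of the theoretical analysis

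The priors form an exponential family $\pi_\alpha(\mathrm d\theta)=e^{\alpha\cdot T(\theta)-\Psi(\alpha)}\pi_0(\mathrm d\theta)$. The function $\Psi$ has a bounded Hessian on the product $\mathcal A$ of the rectangles, so

$$\mathrm{KL}(\pi_\alpha\|\pi_{\alpha'})\le C|\alpha-\alpha'|^2,\qquad\alpha,\alpha'\in\mathcal A.\tag{7}$$

**Lemma 3.1.** *For every $\delta$-separating design $X$ and all admissible $\alpha,\alpha'$,*

$$\mathrm{TV}(P^X_\alpha,P^X_{\alpha'})\ge c\,|\alpha-\alpha'| .$$

*Proof.* Discarding responses cannot increase total variation. We may therefore keep only the evaluations that witness (i) and (ii), of which there are at most $2\bar d^2$. Suppose the claim fails. Then there are such designs $X_n$ and vectors $\alpha_n\ne\alpha_n'$ with

$$\mathrm{TV}(P^{X_n}_{\alpha_n},P^{X_n}_{\alpha_n'})\big/|\alpha_n-\alpha_n'|\to0 .$$

Pass to a subsequence on which the dimension, the pattern of equal contexts and the assignment of evaluations to functions are fixed. By compactness, we may assume $X_n\to X$, $\alpha_n\to\alpha$, $\alpha'_n\to\alpha'$ and $(\alpha_n'-\alpha_n)/|\alpha'_n-\alpha_n|\to u$. In Setting L we may also assume that the known parameters converge. The limit $X$ is $\delta$-separating, and $|u|=1$.

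By dominated convergence, $\chi_\alpha(\xi)$ and its gradient in $\alpha$ are jointly continuous in $\alpha$, the design and the known parameters. Characteristic functions differ by at most twice the total variation. If $\alpha\ne\alpha'$, we obtain $\chi_\alpha=\chi_{\alpha'}$ at $X$. If $\alpha=\alpha'$, integrating the gradient along the segment from $\alpha_n$ to $\alpha_n'$ gives $u\cdot\nabla\chi_\alpha\equiv0$ at $X$. Both conclusions contradict Lemma 2. □

Write $\alpha_i^*=\alpha_i(\phi^*)$ and $Z_i(\alpha)=\log\{p(D_i\mid\alpha)/p(D_i\mid\alpha_i^*)\}$.

**Lemma 3.2.** *Under assumptions (1) and (2), every admissible $\alpha$ satisfies*

$$2c_0|\alpha-\alpha_i^*|^2\le-\mathbb EZ_i(\alpha)\le C|\alpha-\alpha_i^*|^2 .\tag{8}$$

*Moreover, $Z_i$ is $W_i$-Lipschitz on $\mathcal A$, for a function $W_i$ of $D_i$ with $\mathbb Ee^{W_i/C}\le C$.*

*Proof.* The middle term of (8) is the KL divergence between the two laws of $D_i$. The dataset is generated from $\theta_i$ by a mechanism free of $\alpha$, so data processing and (7) give the upper bound. For the lower bound, keep only the initial design $X$ and its responses. The divergence is then $\mathbb E_X\mathrm{KL}(P^X_{\alpha_i^*}\|P^X_\alpha)$. Apply Pinsker's inequality and Lemma 3.1 on the event that $X$ is $\delta$-separating.

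For the Lipschitz bound, choose a box $\mathcal A^+$ inside the natural parameter space that contains the closed $\eta$-neighborhood of $\mathcal A$, for a fixed $\eta>0$. The function $f=Z_i+\Psi-\Psi(\alpha_i^*)$ is a log Laplace transform, hence convex, and $f(\alpha_i^*)=0$. Let $U$ be its maximum over the vertices of $\mathcal A^+$. Then $f\le U$ on $\mathcal A^+$, and $U\ge0$. Since $\mathbb Ee^{Z_i}=1$ at each vertex, $\mathbb Ee^U\le C$.

Put $\lambda=\eta/\operatorname{diam}\mathcal A$. For $\alpha\in\mathcal A$, the point $\alpha_i^*-\lambda(\alpha-\alpha_i^*)$ lies in $\mathcal A^+$, so convexity gives $f(\alpha)\ge-U/\lambda$. For distinct $\alpha,\alpha'\in\mathcal A$, extend the segment beyond $\alpha'$ by length $\eta$. Convexity then gives

$$\frac{f(\alpha')-f(\alpha)}{|\alpha'-\alpha|}\le\frac{U+U/\lambda}{\eta}.$$

As $\Psi$ is Lipschitz on $\mathcal A$, we can take $W_i=C(1+U)$. □

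**Proof of Theorem 3.** Let $\Delta_i(\phi)=\alpha_i(\phi)-\alpha_i^*$ and $\Delta=(\Delta_i)_i$, so that $|\Delta(\phi)|^2=N\|\phi-\phi^*\|_N^2$. Write $Z_i(\phi)=Z_i(\alpha_i(\phi))$, and define

$$Q(\phi)=\sum_i\big(Z_i(\phi)-\mathbb EZ_i(\phi)\big)-c_0|\Delta(\phi)|^2 ,$$

where expectations are taken at fixed $\phi$. For any fixed $\bar\phi\in\Phi$, we have $\sum_iZ_i(\hat\phi)\ge\sum_iZ_i(\bar\phi)$. By (8),

$$c_0|\Delta(\hat\phi)|^2\le\sup_\Phi Q-\sum_iZ_i(\bar\phi),\qquad\text{so}\qquad c_0\,\mathbb E|\Delta(\hat\phi)|^2\le\mathbb E\sup_\Phi Q+C|\Delta(\bar\phi)|^2 .$$

It remains to show that $\mathbb E\sup_\Phi Q\le C\operatorname{comp}(\Phi)$.

*Bound by covering numbers.* We have $|Z_i-\mathbb EZ_i|\le(W_i+\mathbb EW_i)|\Delta_i|$ and $|\Delta_i|\le C$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ then gives

$$\mathbb Ee^{\lambda(Z_i-\mathbb EZ_i)}\le e^{C\lambda^2|\Delta_i|^2}$$

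for all sufficiently small $\lambda>0$. Fix such a $\lambda$ with $C\lambda\le c_0$. By independence, $\mathbb Ee^{\lambda Q(\phi)}\le1$ for each $\phi$. The expected maximum of $Q$ over a smallest $\epsilon$-net is therefore at most $\lambda^{-1}\log\mathfrak N(\epsilon)$.

Moving from any $\phi$ to its nearest net point changes $Q$ by at most $\{\sum_i(W_i+C)^2\}^{1/2}\sqrt N\epsilon$. This has expectation at most $CN\epsilon$.

*Bound by dimension.* Let $\varepsilon_i$ be independent random signs and $\zeta_i$ independent standard normals. Symmetrization, with the quadratic term split equally between the two copies, and then Jensen's inequality give

$$\mathbb E\sup_\Phi Q\le\mathbb E\sup_\Phi\Big\{2\sum_i\varepsilon_iZ_i-c_0|\Delta|^2\Big\}\le\mathbb E\sup_\Phi\Big\{\sqrt{2\pi}\sum_i\zeta_iZ_i-c_0|\Delta|^2\Big\}.$$

We use the Sudakov–Fernique inequality (Adler & Taylor, 2007, Theorem 2.2.3). It states that if two almost surely bounded Gaussian processes have equal means, and the increments of the first have no larger variance than those of the second, then the first has no larger expected supremum.

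Let $\Xi=(\sqrt{2\pi}\,W_i\boldsymbol\zeta_i)_i$, where the $\boldsymbol\zeta_i$ are independent standard normal vectors. Conditionally on the data, the Lipschitz property allows us to apply the inequality, which yields

$$\mathbb E\sup_\Phi Q\le\mathbb E\sup_\Phi\{\langle\Xi,\Delta\rangle-c_0|\Delta|^2\}\le\frac{\mathbb E|\Pi\,\Xi|^2}{4c_0}.$$

Here $\Pi$ is the orthogonal projection onto the span of the vectors $\Delta(\phi)$, and its rank is at most $1+\dim\Phi$. The covariance of $\Xi$ is at most $CI$. The right side is therefore at most $C(1+\dim\Phi)$. □

**Proof of Theorem 4.** (a) The upper bound is Theorem 3 with $\dim\Phi=2K$.

The lower bound is Assouad's argument. Let context $s$ occur $n_s$ times. Choose two values in its rectangle at distance $\eta/\sqrt{n_s}$, for a small constant $\eta$. Draw $\phi^*(s)$ uniformly from these two values, independently over $s$.

By (7), switching one value changes the law of $(\theta_i,D_i)_{i\le N}$ by a KL divergence of at most $C\eta^2$. For small $\eta$, the total variation is at most $1/2$. Any test of that value thus errs with probability at least $1/4$. Applying this to the test that picks the value nearer to $\tilde\phi(s)$ gives

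$$\mathbb E|\tilde\phi(s)-\phi^*(s)|^2\ge\frac{\eta^2}{16\,n_s}.$$

Multiplying by $n_s/N$ and summing over $s$ gives $\eta^2K/(16N)$.

(b) If every function in a domain has a single evaluation, the law of its data does not depend on $\alpha$. Such domains affect neither the maximizer of (1) nor the minimax risk. Each remaining design is $\delta^2/\bar d$-separating. If $N_+\ge1$, apply (a) to those domains with $K=1$. The loss there lies between $|\tilde\alpha-\alpha^*|^2$ and $\bar d\,|\tilde\alpha-\alpha^*|^2$. If $N_+=0$, the data carry no information, and the minimax risk over the rectangle is of order one. □

**Proof of Proposition 5.** Sufficiency is Lemma 2, applied with a rectangle that contains the hyperparameters being compared.

Suppose the design is not separating. With one context, every $w_h$ vanishes, and the responses do not depend on the length-scales. With distinct contexts, either some $w_h$ vanishes, so that the prior of $\ell_h$ is not identified, or $w_k=\lambda w_h$ for some $h\ne k$ and $\lambda>0$.

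In the last case, the responses depend on $(\ell_h,\ell_k)$ only through $\ell_h^{-2}+\lambda\ell_k^{-2}$. Take $\ell_h\sim\mathrm{Gamma}(a,\sqrt\lambda)$ and $\ell_k\sim\mathrm{Gamma}(a',1)$ with $a\ne a'$. Exchanging $a$ and $a'$ leaves the law of that sum unchanged. □

**Proof of Theorem 6.** Constants here depend on $a,b,\nu,\tau,\sigma^2$. The containment hypothesis gives $\Pr(\ell_i\notin[\ell_-,\ell_+])\le(\log2)/N$. Since $\Pr(\ell_i\le x)\ge cx^a$ for $x\le1$, we have, for large $N$,

$$\ell_-\le CN^{-1/a}<1\le\ell_+ .$$

Rescale the responses so that $\tau+\sigma^2=1$. The correlation between the two responses of a function is $\varrho(\ell)=\tau\kappa(1/\ell)$, which is strictly increasing in $\ell$. In one domain, put

$$A_\pm=\frac1{2M}\sum_{j=1}^M(y_{j1}\pm y_{j2})^2 .$$

Given $\ell_i$, these are independent with laws $(1\pm\varrho(\ell_i))\chi_M^2/M$. The derivative of the negative log likelihood with respect to the correlation $r$ is

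$$\frac M2\Big[\frac{1+r-A_+}{(1+r)^2}+\frac{A_--1+r}{(1-r)^2}\Big].\tag{9}$$

If $A_+\le1\le A_-$, then (9) is positive on $(0,1)$, so $\hat\ell_i=\ell_-$. By the central limit theorem, this event has probability bounded below for large $M$ whenever $\varrho(\ell_i)\le M^{-1/2}$. Exponential decay of $\kappa$ ensures the latter when $\ell_i\le c/\log M$. Hence

$$\Pr(\hat\ell_i=\ell_-)\ge p_M:=c\,(\log M)^{-a}.$$

If $A_+>1+\varrho(1)$ and $A_-<1-\varrho(1)$, then (9) is negative on $(0,\varrho(1)]$, so $\hat\ell_i\ge1$. This event has probability tending to one, uniformly over $\ell_i\ge2$.

The domains are independent, and $Np_M\to\infty$. So, with probability tending to one, at least $Np_M/2$ of the estimates equal $\ell_-$, and a fixed positive fraction of them are at least 1. On this event the Gamma fit exists, and the average $\bar\ell$ of the estimates is at least a constant $c$. With $\psi$ the digamma function, the likelihood equation gives, for large $N$,

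$$\log\hat a-\psi(\hat a)=\frac1N\sum_i\Big(\frac{\hat\ell_i}{\bar\ell}-1-\log\frac{\hat\ell_i}{\bar\ell}\Big)\ge\frac{p_M}2\Big(\log\frac c{\ell_-}-1\Big)\ge\frac{c\log N}{(\log M)^a},$$

because every summand is nonnegative. Since $\log x-\psi(x)<1/x$ for $x>0$, we conclude that $\hat a\le C(\log M)^a/\log N$ with probability tending to one. □
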